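# The Price of an Unknown Frequency Spectrum in Population Stratification

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri, Halperin, Rao and Zhou proved that two different objective functions recover the populations in a sample of bit vectors, and noted that their guarantees differ when the features vary in quality. We ask whether some method is best for every distribution of features. In our model there are $K$ populations of $N$ individuals each, with $K$ fixed. The frequencies of each feature are drawn independently from a distribution on $[0,1]^K$, the *spectrum*, and the partition must be recovered exactly.

We first consider objectives that sum a fixed score over the features. For two populations at average squared distance $\gamma$, where $e^{-\sqrt N}\le\gamma\le 1/(4N)$, we give two spectra on which one method succeeds with $k=O(\log N/\gamma)$ features. Every additive objective that works on both needs $Nk=\Omega(\log N/\gamma^2)$.

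We then consider arbitrary methods. We compare a method that does not know the spectrum, but gets 30 times as many individuals, with the best method that knows it. Up to factors polylogarithmic in $N$ and $k$, the worst-case ratio of the numbers of features that they need is
$$N^{\max\{0,\ (K-3)/4,\ 3(K-4)/8\}}.$$
Thus a nearly optimal universal method exists for two or three populations, and none exists for four or more. The last term is caused by rare variants, and disappears when all frequencies lie in $[1/20,19/20]$. The upper bound uses exponential time. The lower bounds are unconditional.

## 1 Introduction

An association study can mistake differences in ancestry for causes of disease. One safeguard is to cluster the participants into populations using their genotypes. Closely related populations differ very little at any one marker, so it matters how many markers the clustering needs.

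Chaudhuri, Halperin, Rao and Zhou [5] study this question for two populations of $N$ individuals and $k$ independent features. Let $\gamma$ be the average squared difference between the two frequencies of a feature. They show that a maximum balanced cut gives the correct partition when $k=\Omega(\log N/\gamma)$ and, up to a factor $\log\log N$, $Nk=\Omega(\log N/\gamma^2)$. They also analyze an $\ell_1$ objective. Its guarantee is comparable when all features are equally informative, and weaker otherwise. This raises the question of whether some further objective is nearly best for every mix of features.

We describe the mix by its *spectrum*: the joint distribution of the frequencies $(p_1,\dots,p_K)$ of a random feature in the $K$ populations. Our benchmark is the best method that is told the spectrum, though not the frequencies of any particular feature. This benchmark can be far better than the bound in terms of $\gamma$. We determine how much of the improvement can be obtained without knowing the spectrum.

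Our first result concerns *additive* objectives, which sum a fixed score over the features. Both objectives of [5] are additive. So is the log-likelihood under any fixed spectrum, as in the basic model of *STRUCTURE* [12]. For $e^{-\sqrt N}\le\gamma\le1/(4N)$, we construct two spectra on which a single method needs only $O(\log N/\gamma)$ features, while an additive objective that works on both needs $\Omega(\log N/(N\gamma^2))$ (Theorem 3.1). Even on these two easy inputs, a better score cannot improve the bound of [5] by more than its $\log\log N$ factor.

Our main result concerns arbitrary methods, which may try to learn the spectrum from the data. Fix $K$, and suppose that the benchmark needs $k$ features with $N$ individuals per population. We give one method that succeeds for every spectrum with $M\ge30N$ individuals per population and $O(kR\log^2(Mk))$ features (Theorem 5.1), where
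$$R=1+\left(\frac{N^{(K-1)/2}}{M}\right)^{1/2}+\left(\frac{N^{(K-2)/2}}{M}\right)^{3/4}.$$
The last term can be dropped for *common variants*, by which we mean frequencies in $[1/20,19/20]$. We also show that the second and third terms are necessary, up to powers of $\log N$, and that common variants already force the second (Theorem 4.1). For $M=30N$, the exponent of $N$ in the loss is therefore as follows.

| Populations | 2 | 3 | 4 | 5 | 6 | $K\ge7$ |
|---|---|---|---|---|---|---|
| Common variants | 0 | 0 | 1/4 | 1/2 | 3/4 | $(K-3)/4$ |
| All spectra | 0 | 0 | 1/4 | 1/2 | 3/4 | $3(K-4)/8$ |

The exponents have a simple origin. A sample measures each frequency to within about $1/\sqrt N$. The features on which two given populations nearly agree can therefore be sorted into about $N^{(K-1)/2}$ distinguishable cells. The spectrum may specify, cell by cell, which of the two populations has the larger frequency. With four populations there are many more cells than individuals, and learning these signs becomes expensive.

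Like the max-cut theorem of [5], our upper bounds are structural, and the methods take exponential time. The hard spectra are constructed for the purpose, and we do not claim that they occur in nature.

### 1.1 Related Work

The worst case for a given $\gamma$ is well understood. Zhou [16] proved the max-cut bound without diploid data. Blum, Coja-Oghlan, Frieze and Zhou [4] gave a spectral algorithm, and Giraud and Verzelen [7] and Zhou [17] analyzed semidefinite relaxations. Ndaoud [10] found the sharp minimax threshold for two Gaussian components, and attained it without knowing any parameter. These results compare a method with the worst instance of a given separation. We compare it with the best method for each spectrum.

The use of a known prior in high-dimensional clustering was studied by Lesieur et al. [9]. Learning the prior is the empirical Bayes approach, which Greenshtein and Park [8] applied to classification and Zhong, Su and Fan [15] to principal components. The latter match the accuracy of an oracle message passing algorithm when the prior is fixed and $k$ is proportional to $N$. Our lower bound shows that, for exact clustering of four or more populations, no oracle guarantee can hold uniformly over priors. Polyanskiy and Wu [11] prove lower bounds on the additive regret of empirical Bayes estimation, also by randomizing the prior.

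The closest question that we know of is the competitive classification problem of Acharya et al. [1]. They classify sequences over a large alphabet from two labelled sequences, and give polynomial upper and lower bounds, with different exponents, on the cost of not knowing the distributions. We know of no earlier bound of this kind for clustering, or of its dependence on the number of populations.

We borrow several ideas. Hiding light informative coordinates among heavier uninformative ones comes from closeness testing [3], where the exponent $3/4$ also appears for Hellinger distance [6]. Trying all labellings of a subsample and validating the results is a form of sample compression [2]. The closure property used in Section 3 is the consistency axiom for scoring rules in voting [14]. Lemma 5.2 is a hypergeometric version of Wilson's layered multishift coupler [13]. We prove every statement that we need, apart from standard inequalities.

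## 2 Graph Based Clustering: Learned Weights

This section reduces clustering to finding good feature weights from labelled individuals. All our upper bounds use this reduction.

### 2.1 Some Notation

The number of populations $K\ge2$ is fixed. The positive constants $c$ and $C$, and those in asymptotic notation, depend only on $K$ and may change from line to line. Population sizes $N$ and $M$ are larger than a suitable such constant. Logarithms are natural, and $0/0=0$.

A spectrum is a probability distribution $\pi$ on $[0,1]^K$. Each feature $f$ independently draws $(p_1^{(f)},\dots,p_K^{(f)})$ from $\pi$. The individuals are divided uniformly at random into $K$ populations of equal size. Given the frequencies, all bits are independent, and a member of population $i$ has bit $f$ equal to 1 with probability $p_i^{(f)}$. A *method* is any procedure, possibly randomized, that sees the bits and outputs a partition. It *succeeds* if this is the partition into populations.

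For populations $i$ and $j$, we write
$$\delta=p_i-p_j,\qquad e=p_i(1-p_j)+p_j(1-p_i)=\delta^2+p_i(1-p_i)+p_j(1-p_j),$$
with a subscript $f$ for a particular feature. Thus $e$ is the probability that the bits of two individuals from these populations differ, and $|\delta|\le e\le1$.

We use Bernstein's inequality in the following form. If independent terms each lie within $b$ of their means and have total variance at most $v$, their sum deviates from its mean by $s$ or more with probability at most $2\exp(-s^2/(2v+2bs/3))$.

### 2.2 The Weighted Dissimilarity Score

Suppose that each population has $M$ individuals, and let $\beta=10\sqrt{\log M}$. For weights $w\in[-1,1]^k$ and individuals $x,y$, define
$$score_w(x,y)=\frac{\left|\sum_f w_f(x_f-y_f)\right|}{\sqrt{\beta^2+\sum_f w_f^2(x_f-y_f)^2}},\qquad 
str_{ij}(w)=\frac{\left|\sum_f w_f\delta_f\right|}{\sqrt{\beta^2+\sum_f w_f^2e_f}}.$$
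We call $str_{ij}(w)$ the *strength* of $w$. Note that $str_{ii}(w)=0$. We say that $w$ *separates* $i$ from $j$ if $str_{ij}(w)\ge30\beta$.

**Lemma 2.1.** *Fix the frequencies and $w$. Let $x,y$ be distinct individuals from populations $i,j$, which may be equal. With probability at least $1-4M^{-10}$,*
$$\tfrac12\left(str_{ij}(w)-\beta\right)\le score_w(x,y)\le2\left(str_{ij}(w)+\beta\right).\tag{2.1}$$

**Proof:** Let $U=\beta^2+\sum_fw_f^2e_f$. Both sums in the score have variance at most $U$. By Bernstein's inequality, the squared denominator is within $U/2$ of $U$, and the sum in the numerator is within $\beta\sqrt U$ of $\sum_fw_f\delta_f$. Each statement fails with probability at most $2\exp(-\beta^2/10)$. $\square$

Let $m=\lfloor M/5\rfloor$. A *rule* takes $m$ labelled individuals from each population and lists at most $2^M$ weight vectors. It is *good* for $\pi$ if, with probability at least $1-M^{-2}$, every pair of distinct populations is separated by some listed vector.

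**Lemma 2.2.** *For every rule there is a method, using no labels, that succeeds with probability at least $1-1/M$ on every spectrum for which the rule is good.*

**Proof:** Assign the individuals independently and uniformly to groups $G_1,\dots,G_4$. Except with probability $\exp(-cM)$, every group has at least $m$ members of every population. We run three rounds. In round $t\in\{2,3,4\}$ we cluster $G_1\cup G_t$, using one remaining group for training and the other for validation. The three partitions are then joined through $G_1$.

In a round, apply the rule to every choice of $K$ disjoint labelled sets of $m$ training individuals. This produces a set $\mathcal W$ of $\exp(O(M))$ vectors. Call a tuple of $\binom K2$ vectors from $\mathcal W$ *admissible* if the validation group can be divided into $K$ classes, each of size at least $m$, so that any two individuals in different classes have score at least $14\beta$ for some vector of the tuple.

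Choose an admissible tuple without looking at $G_1\cup G_t$. Join two individuals of $G_1\cup G_t$ if their score is at most $2\beta$ for every vector of the tuple, and output the connected components.

For the analysis, condition on the labels, the groups, the frequencies and the training bits. With probability at least $1-M^{-2}$, the set $\mathcal W$ contains a separating vector for every pair of populations. Fix such a tuple. By (2.1), it is admissible except with probability $O(M^{-8})$.

We next show that every admissible tuple works. Call a validation pair *stray* for $w$ if it violates (2.1), and let $r=\lfloor m/K^2\rfloor$. Disjoint pairs are independent. The probability that a given $w$ has $r$ disjoint stray pairs is therefore at most
$$(KM)^{2r}(4M^{-10})^r=\exp(-\Omega(M\log M)).$$
By a union bound, we may assume that this happens for no $w\in\mathcal W$.

Given an admissible tuple, delete a maximal matching of stray pairs for each of its vectors. Fewer than $m$ individuals are deleted, so each of the $K$ classes retains a representative, and no pair of representatives is stray. By (2.1), any two representatives come from populations $i,j$ with $str_{ij}(w)\ge6\beta$ for some $w$ in the tuple. In particular $i\ne j$. All $K$ populations are thus represented, and every pair of them has such a vector.

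Finally, the chosen tuple is independent of the bits of $G_1\cup G_t$. Except with probability $O(M^{-8})$, (2.1) holds for all its vectors and all pairs in this set. Pairs from one population then have all scores at most $2\beta$, and other pairs have some score at least $5\beta/2$. The total failure probability is $O(M^{-2})$. $\square$

## 3 Additive Optimization Functions

In this section we show that no additive objective can exploit two particular easy spectra at once. We begin with two lemmas that are also used in Section 4.

### 3.1 Preliminaries

Let $\sigma$ and $\tau$ be labellings that differ by swapping a member of population 1 with a member of population 2.

**Lemma 3.1.** *Let the frequencies and some side information $Z$ have any joint distribution, independent of the labelling. Let $P_\sigma,P_\tau$ be the laws of the data given $Z$ under the two labellings. If some method succeeds with probability at least $1/3$ with $M$ individuals per population, then $\mathbf E_Z\,\mathrm{KL}(P_\sigma\|P_\tau)\ge\frac14\log M$.*

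**Proof:** Form a set consisting of population 2 and one random member of population 1. Reveal this set, the labels outside it, and $Z$. The member of population 1 is uniform among the $M+1$ candidates, and a correct partition identifies it. By Fano's inequality, its conditional mutual information with the data is at least $\frac13\log(M+1)-\log2$.

By convexity, this information is at most the average divergence between two of the $M+1$ hypotheses. Any two distinct hypotheses differ by a swap, and by symmetry all swaps have the same divergence. $\square$

Fix $a\in(0,1)$, and let $P_0$ denote the law of independent bits with mean $a$. For signed measures on bit strings, define
$$\langle P,Q\rangle=\sum_x\frac{P(x)Q(x)}{P_0(x)}.$$
This inner product is multiplicative over tensor products. Since KL divergence is at most $\chi^2$ divergence, probability measures with $Q\ge P_0/2$ satisfy
$$\mathrm{KL}(P\|Q)\le2\|P-Q\|^2.\tag{3.1}$$

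**Lemma 3.2.** *Let $F$ be the law of two independent bits with means $(q,q')$, and $F'$ the law with means $(q',q)$. Put*
$$\xi=\frac{q-a}{\sqrt{a(1-a)}},\quad \xi'=\frac{q'-a}{\sqrt{a(1-a)}},\quad \kappa=(1+\xi^2)(1+\xi'^2),\quad d=(\xi-\xi')^2.$$
*Then $\|F^{\otimes t}\|^2=\kappa^t$ and $\|F^{\otimes t}-F'^{\otimes t}\|^2\le2td\kappa^t$.*

**Proof:** Single bits with means $q$ and $q'$ have inner product $1+\xi\xi'$. Hence $\|F\|^2=\|F'\|^2=\kappa$ and $\langle F,F'\rangle=(1+\xi\xi')^2=\kappa-d$. The squared distance is $2(\kappa^t-(\kappa-d)^t)\le2td\kappa^t$. $\square$

### 3.2 Our Result

Let $K=2$, and let $x^{(f)}$ be the column of all bits of feature $f$. An *additive objective* gives a balanced partition $\{S,\bar S\}$ the value $\sum_f\phi(\{S,\bar S\},x^{(f)})$, where $\phi$ is any real function. It succeeds if the correct partition is its unique maximizer.

**Theorem 3.1.** *Suppose that there are two populations of $N$ individuals, and that $\exp(-\sqrt N)\le\gamma\le1/(4N)$. There are spectra $\pi_1,\pi_2$, each with $\mathbf E(p_1-p_2)^2=\gamma$, with the following properties.*

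1. *One method succeeds on both with probability at least $1-1/N$ whenever $k\ge C\log N/\gamma$.*
2. *If an additive objective succeeds on both with probability at least $0.9$ for every $k\in[k_0,3k_0]$, where $k_0$ is a positive integer, then $Nk_0\ge c\log N/\gamma^2$. Here $\phi$ may depend on $N$, $\gamma$ and $k_0$. This part also holds for diploid data, in which every entry consists of two independent bits.*

In each spectrum, the informative features can be recognized by their overall frequency. In the average of the two spectra they cannot. An additive objective that works on both must also work on their average.

**Proof:** Let $\rho=N\gamma\le1/4$, $a_1=1/3$ and $a_2=2/3$. Under $\pi_l$, a feature is *informative* with probability $\rho$, and then has frequencies $(a_l+N^{-1/2},a_l)$. Otherwise it has frequencies $(1-a_l,1-a_l)$.

For the first part, use Lemma 2.2 with $M=N$. The rule lists the indicator vector of the features whose sample frequency in population 2 is below $1/2$, and the complementary indicator. A feature falls on the wrong side of $1/2$ with probability at most $\exp(-m/18)\le\rho$. So, except with probability $2\exp(-c\rho k)$, the appropriate vector selects at least $\rho k/2$ informative features and at most $4\rho k$ features in all. Its strength is at least
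$$\frac{N^{-1/2}\rho k/2}{\sqrt{\beta^2+4\rho k}}\ge c\sqrt{\gamma k}\ge30\beta.$$

For the second part, draw $4k_0$ features from $\bar\pi=(\pi_1+\pi_2)/2$, by choosing one of the two spectra for each feature. By Chebyshev's inequality, with probability at least $3/4$ each spectrum is chosen between $k_0$ and $3k_0$ times. Given such choices, with probability at least $0.8$ the correct partition is the unique maximizer of both partial sums, and hence of their total. So the objective succeeds on $\bar\pi$ with probability at least $0.6$.

Now apply Lemma 3.1 to $\bar\pi$, revealing $a=p_2^{(f)}$ for every $f$. Given $a$, a feature is still informative with probability $\rho$. Let $t\in\{1,2\}$ be the number of bits per entry, and take $(q,q')=(a+N^{-1/2},a)$. Then $d=9/(2N)$ and $\kappa=1+d$. Match the unswapped members of the two populations in pairs. For one column, $P_\tau\ge P_0/2$ and
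$$P_\sigma-P_\tau=\rho\,F^{\otimes t(N-1)}\otimes\left(F^{\otimes t}-F'^{\otimes t}\right).$$
By (3.1) and Lemma 3.2, the divergence of one column is at most $4t\rho^2d\kappa^{tN}=O(N\gamma^2)$. Lemma 3.1 gives $k_0N\gamma^2\ge c\log N$. $\square$

## 4 Partitioning Four or More Populations

A method can avoid the previous example by estimating the spectrum first. We now show that with four or more populations every method pays a polynomial price.

### 4.1 Our Result

**Theorem 4.1.** *Let $K\ge4$, and let $(r,\theta)$ be either $(K-1,1/2)$ or $(K-2,3/4)$. There is $D=\Theta((N/\log N)^{r/2})$ such that, whenever $N\le M\le D$, some finite family of spectra has the following properties.*

1. *For each spectrum in the family, some method succeeds with probability at least $1-1/N$ from $N$ individuals per population and $k_0=\lceil CD(M/D)^\theta\log N\rceil$ features.*
2. *A single method that succeeds with probability at least $1/2$ on every spectrum in the family, from $M$ individuals per population, must use at least $cD$ features.*

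*The ratio of the two requirements is thus $\Omega((D/M)^\theta/\log N)$. When $r=K-1$, all frequencies lie in $[1/5,4/5]$.*

We make the frequencies of a feature spell out an address that is easy to read from the sample. The spectrum stores at that address how the feature distinguishes populations 1 and 2. A method that does not know the spectrum sees each address too seldom to learn what is stored there.

### 4.2 The Construction

Let $\Gamma$ be a maximal arithmetic progression in $[1/4,3/4]$ with spacing $\sqrt{12(K+4)\log N/N}$. A *cell* is a point $z=(z_{K-r+1},\dots,z_K)\in\Gamma^r$, and $D=|\Gamma|^r$ is the number of cells. Define the following parameters.

| Case | $\epsilon$ | $a$ | $(q,q')$ |
|---|---|---|---|
| $r=K-1$ | $(MD)^{-1/4}$ | $z_2$ | $(z_2+\epsilon/2,\ z_2-\epsilon/2)$ |
| $r=K-2$ | $M^{-3/4}D^{-1/4}$ | $1/M$ | $(\epsilon,\ 0)$ |

For $s:\Gamma^r\to\{+1,-1,0\}$, the spectrum $\pi_s$ picks a uniform cell $z$ and sets $p_l=z_l$ for $l\ge3$. It sets $(p_1,p_2)$ to $(q,q')$, $(q',q)$ or $(a,a)$ according as $s(z)$ is $+1$, $-1$ or $0$. The family consists of those $\pi_s$ for which $s$ is nonzero on at least $D/4$ cells.

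Since $M\le D$, in both cases the quantities in Lemma 3.2 satisfy $\xi^2,\xi'^2\le2/M$. Direct substitution gives
$$\kappa\le\exp(4/M),\qquad d\le6/\sqrt{MD}.\tag{4.1}$$

**Proof of Theorem 4.1, part 1:** We give a good rule for populations of size $N$ and apply Lemma 2.2.

For each feature, estimate $z_l$ for $l\ge3$ by the sample frequency in population $l$. When $r=K-1$, estimate $z_2$ by the pooled sample frequency in populations 1 and 2. Round each estimate to $\Gamma$. By Hoeffding's inequality, a rounded estimate is wrong with probability at most $2N^{-K-4}$. As $k_0\le N^K$, all cells are read correctly except with probability $O(N^{-4})$.

Give each feature the weight $s(z)$ of its cell. Except with probability $\exp(-ck_0)$, the number $n$ of nonzero weights is at least $k_0/8$. The strength for populations 1 and 2 is at least
$$\frac{\epsilon n}{\sqrt{\beta^2+n}}\quad\text{if }r=K-1,\qquad\qquad\frac{\epsilon n}{\sqrt{\beta^2+\epsilon n}}\quad\text{if }r=K-2.$$
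We have $k_0\ge C\epsilon^{-2}\log N$ in the first case and $k_0\ge C\epsilon^{-1}\log N$ in the second. So the strength is at least $30\beta$.

Every other pair of populations has $\mathbf E\delta^2\ge1/50$. For such a pair, let $w$ be the difference of the two sample means. The terms $w_f\delta_f$ are independent, lie in $[-1,1]$, and have mean at least $1/50$. Except with probability $\exp(-ck_0)$, the strength is at least $(k_0/100)/\sqrt{\beta^2+k_0}\ge30\beta$. $\square$

**Proof of Theorem 4.1, part 2:** Choose the values $s(z)$ independently, equal to $+1,-1,0$ with probabilities $1/4,1/4,1/2$. Then $\pi_s$ belongs to the family except with probability $\exp(-D/8)$. The method therefore succeeds with probability at least $1/3$.

Suppose that it uses $k$ features. Apply Lemma 3.1, revealing the cell of every feature. Given the cells, the bits of populations $3,\dots,K$ are independent of the rest and do not contribute to the divergence. The remaining bits form independent blocks, one for each cell.

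Consider a cell with $n$ features, and match the unswapped members of populations 1 and 2 in pairs. The case $s(z)=0$ contributes $P_0/2$ to both $P_\sigma$ and $P_\tau$. The other two cases give
$$P_\sigma-P_\tau=\tfrac14\left(F^{\otimes n(M-1)}-F'^{\otimes n(M-1)}\right)\otimes\left(F^{\otimes n}-F'^{\otimes n}\right).$$
By (3.1), Lemma 3.2 and (4.1), the divergence of this block is at most
$$\tfrac12Mn^2d^2\kappa^{nM}\le\frac{18}{D}\,n^2\exp(4n)\le\frac{18}{D}\left(\exp(6n)-1\right).$$
The number $n$ is binomial with parameters $k$ and $1/D$. Summing over the $D$ cells, the expected divergence is at most $18(\exp(C'k/D)-1)$, where $C'=\exp(6)$. If $k<cD$ for a small enough $c$, this is at most 1, which contradicts Lemma 3.1. $\square$

When $r=K-1$, the distance $\gamma$ between populations 1 and 2 lies in $[\epsilon^2/4,\epsilon^2]$. The theorem then says that $O(\log N/\gamma)$ features suffice if the spectrum is known, while $Mk=\Omega(1/\gamma^2)$ is needed if it is not. On this family, the data bound of [5] is necessary for every method, up to logarithmic factors.

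## 5 Model-Based Partitioning

We now show that the two constructions are the worst possible, up to logarithmic factors.

**Theorem 5.1.** *For every fixed $K\ge2$ there is a method, given only the data, with the following property. Let $\pi$ be any spectrum on which some method succeeds with probability at least $2/3$ from $N$ individuals per population and $k$ features. Then our method succeeds on $\pi$ with probability at least $1-1/M$ from $M\ge30N$ individuals per population and $k'$ features, provided that*
$$k'\ge Ck\log^2(Mk')\left[1+\left(\frac{N^{(K-1)/2}}{M}\right)^{1/2}+\left(\frac{N^{(K-2)/2}}{M}\right)^{3/4}\right].\tag{5.1}$$
*If $\pi$ is supported on $[1/20,19/20]^K$, the last term can be omitted.*

The proof has three steps. Lemma 5.1 shows that if any method succeeds, then some function of the allele counts gives useful weights. Lemma 5.2 lets us take this function to be constant on the boxes of a coarse grid. Lemma 5.3 learns its values on the boxes where the counts do not already reveal them.

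### 5.1 Preliminaries

Fix populations $i\ne j$. For a feature and a weight $g\in[-1,1]$, let
$$gain(g)=2\delta g-eg^2.$$
This is concave in $g$ and is at most $\delta^2/e$. Let $A=(A_1,\dots,A_K)$ be the numbers of ones at a random feature among $N$ members of each population.

**Lemma 5.1.** *Under the hypothesis of Theorem 5.1, some function $h$ with values in $[-1,1]$ has $\mathbf E[gain(h(A))]\ge1/(18k)$.*

**Proof:** Take a uniform labelling, and swap a random member of population $i$ with a random member of population $j$. The new labelling is also uniform and defines a different partition. Since the method succeeds with probability at least $2/3$ under each, the two laws of the data have total variation distance at least $1/3$.

The quantity $\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ is at least the squared total variation distance, and is subadditive over independent columns. For one column it is therefore at least $1/(9k)$.

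Let $W$ be the bits of the unswapped individuals in this column. Its law is unchanged by the swap. Given $W$, the swap only exchanges the probabilities of the outcomes $10$ and $01$ for the other two bits. These probabilities have difference $\mathbf E[\delta|W]$ and sum $\mathbf E[e|W]$. Using $(\sqrt u-\sqrt v)^2\le(u-v)^2/(u+v)$, we get
$$\frac1{9k}\le2\,\mathbf E\left[\frac{\mathbf E[\delta|W]^2}{\mathbf E[e|W]}\right]=2\,\mathbf E[gain(g(W))],\qquad g(W)=\frac{\mathbf E[\delta|W]}{\mathbf E[e|W]}.$$
Given $A$, the bits are independent of the frequencies. By concavity, $h(A)=\mathbf E[g(W)|A]$ has at least the same expected gain. $\square$

Rounding the counts could destroy this gain, because $h$ may oscillate. Instead we take twice as many individuals, and simulate $A$ exactly from rounded counts.

The *angle* of $y\in\{0,\dots,2N\}$ is $\arcsin\sqrt{y/2N}$. A *slab* is the set of $y$ whose angle lies in $[t/\sqrt N,(t+1)/\sqrt N)$, for an integer $t$. There are $O(\sqrt N)$ slabs. A partition of $\{0,\dots,2N\}$ is *coarse* if it is obtained by cutting each slab into at most $C_0$ intervals, for a suitable absolute constant $C_0$. Let
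$$H_y(z)=\binom yz\binom{2N-y}{N-z}\Big/\binom{2N}N$$
be the probability that a random half of $2N$ bits, of which $y$ are ones, contains $z$ ones.

**Lemma 5.2.** *There is a random map $\psi:\{0,\dots,2N\}\to\{0,\dots,N\}$ such that $\psi(y)$ has law $H_y$ for every $y$, and every realization of $\psi$ is constant on the parts of some coarse partition.*

**Proof:** Fix $z$, and put $\zeta=\min(z,N-z)$. On the support of $y\mapsto H_y(z)$,
$$\frac{H_{y+1}(z)}{H_y(z)}=\frac{(y+1)(N+z-y)}{(y+1-z)(2N-y)}.$$
This ratio is at least 1 exactly when $y+1\le2z+z/N$. So the function is unimodal, with maximum $H^*$ at $y=2z$. For large $\zeta$ and $|y-2z|\le\sqrt\zeta$, the ratio is $1+O((|y-2z|+1)/\zeta)$. It follows that $H_y(z)\ge H^*/2$ whenever $|y-2z|\le c\sqrt\zeta$. By decreasing $c$, we make this hold for every $\zeta$.

For $0<u<H^*$, define the interval
$$I_{z,u}=\{y\le2z:H_y(z)\ge u\}\cup\{y\ge2z:H_y(z)\ge H^*-u\}.$$
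The set of $u$ for which $y\in I_{z,u}$ has measure exactly $H_y(z)$. One of $u$ and $H^*-u$ is at most $H^*/2$. Hence $I_{z,u}$ contains $2z$ and has at least $c\,\ell(2z)$ points, where $\ell(y)=\sqrt{1+\min(y,2N-y)}$.

Build a directed graph on $\{0,\dots,2N+1\}$. For each $z$ and each interval $[y_1,y_2]$, add an arc from $y_1$ to $y_2+1$ with label $z$. Its weight is the measure of $\{u:I_{z,u}=[y_1,y_2]\}$. The arcs whose intervals contain a given $y$ have total weight $\sum_zH_y(z)=1$. The weights therefore form a unit flow from $0$ to $2N+1$.

Decompose this flow into a random path that uses each arc with probability equal to its weight. The intervals of the path tile $\{0,\dots,2N\}$. Let $\psi(y)$ be the label of the interval that contains $y$. Then $\psi(y)$ has law $H_y$.

Across a slab, both $\sqrt y$ and $\sqrt{2N-y}$ change by at most $\sqrt2$. So $\ell$ varies by at most a constant factor on the slab, and the slab has $O(\ell)$ points. An interval of the path that lies inside the slab has $\Omega(\ell)$ points. Each slab therefore meets $O(1)$ intervals of the path. $\square$

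### 5.2 Learning the Weights

Suppose that some of the features are grouped into at most $D$ boxes, where $D\le M^K$. For a box $B$, let $\mu_B=\sum_{f\in B}\delta_f$ and $v_B=\sum_{f\in B}e_f$, so that $|\mu_B|\le v_B$. Let
$$\Delta=\sum_B\mu_B^2/v_B.$$

**Lemma 5.3.** *Fix the frequencies and the boxes. From $2\lfloor M/15\rfloor$ fresh members of each of populations $i$ and $j$, one can compute a vector that separates $i$ from $j$ with probability $1-O(M^{-3})$ in each of the following cases:*

1. *$\Delta\ge C\log M\,(1+(D/M)^{1/2})$, and every nonempty box has $v_B\ge\log M/M$;*
2. *$\Delta\ge C\log M\,(1+(D/M)^{3/4})$.*

**Proof:** Form two batches of $n=\lfloor M/15\rfloor$ pairs $(x,y)$, with $x$ from population $i$ and $y$ from population $j$. Let $\hat\mu_B$ be the average of $\sum_{f\in B}(x_f-y_f)$ over the first batch. Let $\hat v_B$ be the average of $\sum_{f\in B}(x_f-y_f)^2$ over the second.

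Put $\nu=C_1\log M/M$ and $u_B=v_B+\nu$. If $C_1$ is large enough, Bernstein's inequality shows that with probability $1-O(M^{-3})$ every box satisfies
$$|\hat\mu_B-\mu_B|,\ |\hat v_B-v_B|\ \le\ \tfrac12\sqrt{\nu u_B}\ \le\ \tfrac12u_B.\tag{5.2}$$
Give the features of $B$ the weight $w_B=\hat\mu_B/(3(\hat v_B+\nu))$, and give ungrouped features weight 0. Under (5.2) the weights lie in $[-1,1]$. If they do not, we output the zero vector.

Let $S=\sum_B\mu_B^2/u_B$. Under (5.2),
$$\sum_Bw_B^2v_B\le\frac49\sum_B\frac{\hat\mu_B^2}{u_B}\le S+\nu D.$$
Now condition only on a second batch that satisfies its part of (5.2). The sum $\sum_Bw_B\mu_B$ has mean at least $2S/9$. It is a sum of independent terms, one for each pair and feature. These have absolute value at most $1/n$ and total variance at most $S/n$. So the sum is at least $S/9$, except with probability $2\exp(-cnS)$.

The strength is then at least $S/(9\sqrt{\beta^2+S+\nu D})$. It therefore suffices to have
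$$S\ge C_2\log M\left(1+\sqrt{D/M}\right)\tag{5.3}$$
for a large constant $C_2$.

In the first case, $u_B\le(1+C_1)v_B$ for every nonempty box. So $S\ge\Delta/(1+C_1)$, and (5.3) holds.

In the second case, if the boxes with $v_B\ge\nu$ contribute half of $\Delta$, then $S\ge\Delta/4$. Otherwise the remaining boxes have $\sum|\mu_B|\ge\Delta/2$, because $\mu_B^2/v_B\le|\mu_B|$. The Cauchy–Schwarz inequality then gives $S\ge\Delta^2/(8\nu D)$. Either bound implies (5.3). $\square$

### 5.3 A Model-Based Method

**Proof of Theorem 5.1:** By Lemma 2.2, it is enough to give a rule that does not depend on $\pi$ and is good for it. The rule uses $2N$ labelled members of each population to compute counts $Y_f\in\{0,\dots,2N\}^K$ for every feature. Since $M\ge30N$, enough individuals remain for Lemma 5.3.

Fix $i\ne j$. Choosing a coarse partition for each population divides the possible counts into boxes. We first show that some choice retains the gain.

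Take independent copies $\psi_1,\dots,\psi_K$ of the map in Lemma 5.2, and apply them to the coordinates of $Y$. The result has the same joint law with the frequencies as $A$. By Lemma 5.1 and averaging, some fixed realization gives a function that is constant on boxes and has expected gain at least $1/(18k)$.

The best function constant on these boxes is $g=\mathbf E[\delta\mid\text{box}]/\mathbf E[e\mid\text{box}]$. Its expected gain is $I=\mathbf E[eg^2]\ge1/(18k)$. Also $|gain(g)|\le3$ and $\mathbf E[gain(g)^2]\le10I$. By Bernstein's inequality and (5.1), with probability $1-O(M^{-3})$,
$$\sum_fgain_f(g(Y_f))\ge T,\qquad\text{where }T=\frac{k'}{36k}.\tag{5.4}$$

Next we sort the boxes into three classes. Let $L=\log(Mk')$. Let $\hat p_l=Y_l/2N$, and define $\hat\delta$ and $\hat e$ from $\hat p_i,\hat p_j$ by the formulas for $\delta$ and $e$. Bernstein's inequality gives
$$|\hat p_l-p_l|=O\left(\sqrt{Lp_l(1-p_l)/N}+L/N\right)$$
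for all features and $l\in\{i,j\}$, with probability $1-O(M^{-3})$. We have $p_l(1-p_l)\le\hat e+|\hat p_l-p_l|$, and both $\delta$ and $e$ are 1-Lipschitz in each frequency. So, with $\lambda=C_3L/N$ for a large constant $C_3$, all features satisfy
$$|\hat\delta-\delta|,\ |\hat e-e|\ \le\ \tfrac1{20}\left(\sqrt{\lambda\hat e}+\lambda\right).\tag{5.5}$$

Call a box *far* if all its points have $\hat\delta^2>\lambda\hat e$. Call any other box *common* if all its points have $\hat e\ge\lambda$, and *rare* otherwise.

To count these boxes, let $\varphi,\varphi'$ be the angles of $Y_i,Y_j$. Then
$$\hat\delta=\sin(\varphi-\varphi')\sin(\varphi+\varphi'),\qquad \tfrac12\sin^2(\varphi+\varphi')\le\hat e\le\sin^2(\varphi+\varphi').$$
A box that is not far therefore has a point with $|\varphi-\varphi'|=O(\sqrt\lambda)$. Once its $i$th interval is chosen, there are $O(\sqrt L)$ choices for its $j$th. So $O(N^{(K-1)/2}\sqrt L)$ boxes are common or rare. A rare box has a point at which both angles are within $O(\sqrt\lambda)$ of $0$, or both are within this distance of $\pi/2$. So $O(N^{(K-2)/2}L)$ boxes are rare.

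The features in one of the three classes contribute at least $T/3$ to (5.4). We produce a separating vector in each case.

*Far boxes.* Give their features weight $w_f=\hat\delta_f/\hat e_f$, and give all others weight 0. Here $|\hat\delta|$ exceeds both $\sqrt{\lambda\hat e}$ and $\lambda$. By (5.5), both errors are at most $|\hat\delta|/10\le\hat e/10$. Hence
$$gain_f(w_f)\ge0.7\,\hat\delta_f^2/\hat e_f\ge\delta_f^2/(2e_f).$$
With $V=\sum_fw_f^2e_f$, it follows that $2\sum_fw_f\delta_f\ge V+T/6$. By (5.1), $T/6\ge(60\beta)^2$. The strength is therefore at least $\frac12\sqrt{T/6}\ge30\beta$.

*Common boxes.* A box $B$ on which $g$ takes the value $g_B$ contributes $2\mu_Bg_B-v_Bg_B^2\le\mu_B^2/v_B$ to (5.4). So the common boxes have $\Delta\ge T/3$. By (5.5), each of their features has $e_f\ge0.9\lambda\ge\log M/M$. The first two terms of (5.1) give the first case of Lemma 5.3.

*Rare boxes.* Again $\Delta\ge T/3$. The first and third terms of (5.1) give the second case of Lemma 5.3. If all frequencies lie in $[1/20,19/20]$, then every $e_f\ge1/20$. We can then use the first case of the lemma with $D=O(N^{(K-1)/2}\sqrt L)$, and the third term is not needed.

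Finally, the rule does not know $N$ or the right partitions. It lists the three vectors above for every $N\le M/30$, every pair $i\ne j$, and every choice of $K$ coarse partitions. The list has length $\exp(O(\sqrt M\log M))\le2^M$, and its construction does not involve $\pi$, $k$ or $g$. With probability $1-O(M^{-3})\ge1-M^{-2}$, it contains a separating vector for every pair. $\square$

Taking $M=30N$ in Theorems 4.1 and 5.1 gives the exponents stated in the introduction.
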